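# A Bayesian Truth Serum for Centered Private Priors, and the Population Size It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Bayesian Truth Serum elicits binary signals from as few as three agents, provided that they share a prior. We ask what is possible when each agent has her own prior over conditionally i.i.d. signals, and already holds her signal when she meets the mechanism. Some link between the priors is unavoidable. We assume that an agent regards the others' priors as independent of the state and the signals, and expects their prior log-odds to equal her own on average. Agents may disagree arbitrarily about what a signal implies.

For such *centered* beliefs we give a strictly incentive compatible mechanism for any finite number of signals, using the usual information and prediction reports. Its payments are unbounded, and it uses a concealed random group size whose mean can be three but whose support is unbounded. For three or more signals we prove that unbounded support is necessary for every mechanism, even if base rates are common and known to the center. If every signal has frequency at least $\gamma$ in every state, and posteriors are at least $\varepsilon$ apart in relative entropy, then for three or more signals and small $\gamma,\varepsilon$ the least fixed group size is $\Theta(\log(1/\varepsilon)/\sqrt\gamma)$.

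## Introduction

Opinion polls, review sites and crowdsourcing platforms pay for answers that nobody can check. Peer prediction (Miller, Resnick, and Zeckhauser 2005) makes honesty profitable by comparing the answers of different agents. It needs a prior that is shared by the agents and known to the center.

The Bayesian Truth Serum (BTS) of Prelec (2004) frees the center from knowing the prior. Each agent gives her answer and predicts the answers of others. BTS needs a large population, but the Robust Bayesian Truth Serum (RBTS) of Witkowski and Parkes (2012a) needs only three agents when signals are binary. Both mechanisms keep the common prior, which forces any two people with the same answer to make the same prediction. Yet two diners can expect the same of a restaurant and draw very different conclusions from one bad meal.

Witkowski and Parkes discuss two ways to drop the common prior. One leaves agents indifferent between lying and telling the truth. The other uses temporal separation, questioning an agent both before and after her observation, and is therefore unavailable in a poll. They also leave open the case of more than two signals. Can a single question, asked once of a small group, give strict incentives to agents who update differently?

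In this paper we answer this question for *centered* beliefs. Each agent has a private Bayesian model with conditionally i.i.d. signals, and views the others' priors as independent of the state and the signals. She expects the prior log-odds of a random peer to equal her own. This holds in particular if the agents agree on base rates and on nothing else. We prove three results.

1. **A mechanism.** The *Waiting Bayesian Truth Serum* (WBTS) takes the same reports as BTS and is strictly incentive compatible for all centered beliefs and any finite number of signals. The group size is random and concealed. Any distribution with unbounded support will do, however close its mean is to two (Theorem 3).
2. **A characterization.** With three or more signals, a group size distribution admits a mechanism for all centered beliefs if and only if its support is unbounded. The impossibility covers arbitrary messages and a center that knows the common base rates (Theorem 7).
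3. **The optimal fixed size.** Suppose that all frequencies are at least $\gamma$ and all posteriors are $\varepsilon$ apart. For three or more signals and small $\gamma,\varepsilon$, the necessary and sufficient number of agents is $\Theta(\log(1/\varepsilon)/\sqrt\gamma)$ (Theorem 9).

For binary signals with common base rates, in contrast, two agents are enough (Proposition 5). Once agents update differently, the restriction of RBTS to two signals thus marks a real boundary.

## Related Work

Several mechanisms extend RBTS to more signals under a common prior. Radanovic and Faltings (2013) add a "self-predicting" condition on posteriors. Zhang and Chen (2014) use two rounds, and Kong and Schoenebeck (2016) and Schoenebeck and Yu (2022) also address equilibrium selection. The divergence-based BTS (Radanovic and Faltings 2014) and choice-matching (Cvitanić et al. 2019) tolerate some heterogeneity. They rely on an agent's prediction being closest to the predictions of those who share her signal, which can fail even with common base rates (Example 1). Baillon (2017) gives a market mechanism for binary questions.

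Without a common prior, Lambert and Shoham (2008) obtain weak incentives, and Witkowski and Parkes (2012b) obtain strict incentives through temporal separation. Qiu, Carroll, and Allen (2026) obtain approximate incentives in large heterogeneous pools.

The closest setting is that of the Peer Truth Serum (Faltings, Jurca, and Radanovic 2017), where base rates are common and updates are private. That mechanism needs no prediction report, but its center must know the base rates approximately and updates must be self-predicting. We need neither condition, though we require conditionally i.i.d. signals. The same authors observe that two agents with different signals and equal posteriors cannot both have strict incentives for honesty. Our lower bound starts from this observation. Its difficulty is to build such a pair when base rates are equal.

WBTS combines known tools. The logarithmic score is Prelec's, and Radanovic and Faltings (2015) use it with base rates estimated from a large sensor network. Prelec, Seung, and McCoy (2017) recover a common prior's odds from a ratio of two predictions. We use the fact that this identity survives, in logarithmic mean, when the two predictions come from different priors. Estimating a logarithm by a waiting time is inverse binomial sampling (DeGroot 1959; van Opheusden, Acerbi, and Ma 2020), and Aznag et al. (2026) use waiting times in multi-task peer prediction. Reweighting a randomly truncated series is standard in simulation (Rhee and Glynn 2015). Pairing Chebyshev approximation with moment matching is familiar from statistics (Wu and Yang 2019).

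## The Setting

Agents are risk-neutral, and each observes one signal from $\{1,\dots,K\}$, where $K\ge2$. A *state* is a probability vector $\theta=(\theta_1,\dots,\theta_K)$. Given the state, signals are independent draws from $\theta$. A *prior* $\mu$ is a distribution over states. Its *base rates*, *posteriors* and *predictions* are

$$p_\mu(a)=E_\mu[\theta_a],\qquad \mu_a(\theta)=\frac{\mu(\theta)\,\theta_a}{p_\mu(a)},\qquad q_\mu(c\mid a)=E_{\mu_a}[\theta_c].$$

**Definition 1.** *A prior is* admissible *if it has finitely many states, all of their coordinates are positive, and $\mu_a\ne\mu_b$ whenever $a\ne b$.*

The last condition says that $\theta_a/\theta_b$ is not constant on the support. For $K=2$ these are the admissible priors of RBTS. For $a\neq b$, admissibility makes the relative entropy of $\mu_a$ from $\mu_b$ positive:

$$\mathrm{KL}_\mu(a,b)=E_{\mu_a}\Big[\ln\frac{\theta_a}{\theta_b}\Big]-\ln\frac{p_\mu(a)}{p_\mu(b)}>0.\tag{1}$$

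**Definition 2.** *A* belief system *is a set of belief types. Each belief type has an admissible prior $\mu$ and an exchangeable distribution $\Gamma$ over the belief types of her potential peers $1,2,\dots$. She believes that the state is drawn from $\mu$, and that the peers' belief types are drawn from $\Gamma$ independently of the state and all signals. Writing $\lambda$ for the prior of one peer, we require $E_\Gamma|\ln q_\lambda(c\mid a)|<\infty$ for all $a,c$.*

Differences in priors are thus differences of opinion, and carry no information about the state. For a given belief type, put

$$\ell(a)=E_\Gamma[\ln p_\lambda(a)],\qquad \Delta(a,b)=\ell(a)-\ell(b)-\ln\frac{p_\mu(a)}{p_\mu(b)}.\tag{2}$$

These are finite because $p_\lambda(a)\ge\min_c q_\lambda(a\mid c)$. The number $\Delta(a,b)$ is the amount by which she expects a peer's prior log-odds to exceed her own.

**Definition 3.** *A belief system is* centered *if $\Delta\equiv0$ for every belief type. It has* common base rates *if all of its priors have the same base rates.*

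A common prior gives common base rates, and common base rates give a centered system. A system is also centered if each agent takes her peers' log-odds to be her own plus noise of mean zero.

The group size $n\ge2$ is independent of everything else, and agents report without learning it. An agent's actual peers are $1,\dots,n-1$, listed in random order. Let $\pi_m$ be the probability, from a participant's point of view, that she has at least $m$ peers. The center knows these probabilities. We call the population *unbounded* if $\pi_m>0$ for all $m$. For instance, $\pi_m=2/(m(m+1))$ is unbounded and has expected group size $1+\sum_m\pi_m=3$.

A mechanism collects one message from each agent after she has seen her signal, and then makes payments. A message consists of a reported signal and anything else that the center asks for. The mechanism is *strictly incentive compatible* on a belief system if, for every belief type and signal, the truthful message is the unique best response to truthful peers.

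Our lower bounds apply to a weaker requirement. A mechanism *elicits signals* if it has an equilibrium in which every best response, of every belief type and signal, contains the true signal.

## BTS and RBTS with Private Priors

Neither mechanism is truthful under common base rates alone.

**Example 1.** Let the signals be $h$ and $l$. An agent is sure that her peers hold the prior of the running example of Witkowski and Parkes (2012a): $\theta_h=0.8$ with probability $0.7$, and $\theta_h=0.1$ otherwise. They predict $0.764$ after $h$ and $0.339$ after $l$. She herself considers $\theta_h=0.54$ and $\theta_h=0.64$ equally likely. Both priors have base rate $0.59$.

In BTS with infinitely many agents, her advantage from reporting $h$ instead of $l$ in state $\theta$ is

$$\ln\frac{\theta_h}{\theta_l}-\theta_h\ln\frac{0.764}{0.236}-\theta_l\ln\frac{0.339}{0.661}.$$

After signal $h$ this has expectation $-0.043$, so she lies. In RBTS the advantage is

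$$4\big[\,0.118\,\theta_h(\theta_h-0.764)+0.1695\,\theta_l(\theta_h-0.339)\,\big].$$

This is positive in both of her states, so she lies after signal $l$. Note also that her prediction after $l$ is $0.584$, which is nearer to that of the peers who saw $h$.

## The Waiting Bayesian Truth Serum

We use the quadratic scoring rule $R_q(y,c)=1-\frac12\|y-e_c\|^2$, where $y$ is a distribution on a finite set and $e_c$ is the point mass on outcome $c$. Its values lie in $[0,1]$. An agent with belief $q$ loses $\frac12\|y-q\|^2$ in expectation by reporting $y$, so the rule is strictly proper.

### The WBTS Mechanism

Let the population be unbounded. Each agent submits:

- **Information report:** a signal $x\in\{1,\dots,K\}$.
- **Prediction report:** a distribution $y$ with positive entries, for the signal of a peer.

For an agent with prior $\mu$ and signal $a$, the truthful reports are $x=a$ and $y=q_\mu(\cdot\mid a)$.

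To score an agent, write $(x_m,y_m)$ for the reports of her $m$-th peer. For a signal $b$, let $J$ be the first peer who reports $b$, and set

$$I(b)=\frac1{\pi_J}\ln\frac{y_J(x_1)}{y_1(b)}-\sum_{m=1}^{J-1}\frac1{m\,\pi_m}.\tag{3}$$

If nobody among her $n-1$ peers reports $b$, the first term is omitted and the sum runs to $n-1$. Her payment is

$$u=\underbrace{I(x)}_{\text{information score}}+\underbrace{R_q(y,x_1)}_{\text{prediction score}}.\tag{4}$$

The sum in (3) charges the agent for the time it takes to find someone who agrees with her. The first term compensates her for reporting a signal that others thought rare in advance.

**Example 2.** Take the beliefs of Example 1 and $\pi_m=2/(m(m+1))$. Suppose the agent reports $h$ and has two peers, who report $l$ and then $h$. Then $J=2$ and $I(h)=3\ln(0.236/0.339)-1\approx-2.09$. Reporting $l$ would have scored $0$ in this outcome. In expectation, however, Theorem 3 shows that a lie costs her about $0.021$ after either signal.

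### Incentive Compatibility

Assume that peers are truthful. For the analysis we define $J$ on the infinite sequence of potential peers, where it is finite almost surely.

**Lemma 1 (Waiting).** *It holds that $E\big[\sum_{m<J}1/m\mid\theta\big]=-\ln\theta_b$.*

*Proof.* The expectation is $\sum_{m\ge1}\Pr(J>m\mid\theta)/m=\sum_{m\ge1}(1-\theta_b)^m/m$. □

**Lemma 2 (Crossed Predictions).** *Condition on the state and all signals. If peer $j$ has signal $b$ and peer $k$ has signal $c$, then*

$$E\big[\ln y_j(c)-\ln y_k(b)\big]=\ell(c)-\ell(b).$$

*Proof.* The two peers may hold different priors. But each of these priors has the distribution of $\lambda$, also after the conditioning. The left side is therefore $E_\Gamma[\ln q_\lambda(c\mid b)-\ln q_\lambda(b\mid c)]$. For every single prior,

$$p_\lambda(b)\,q_\lambda(c\mid b)=E_\lambda[\theta_b\theta_c]=p_\lambda(c)\,q_\lambda(b\mid c).$$

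Taking logarithms and expectations gives the claim. □

**Theorem 3.** *Let $K\ge2$ and let the population be unbounded. In any belief system, an agent with prior $\mu$ and signal $a$ who faces truthful peers in WBTS has the unique best prediction $q_\mu(\cdot\mid a)$. Her expected loss from reporting $b\ne a$ is exactly*

$$\mathrm{KL}_\mu(a,b)-\Delta(a,b).\tag{5}$$

*In particular, WBTS is strictly incentive compatible on every centered belief system.*

*Proof.* The prediction enters only the second term of (4), so the first claim follows from strict properness.

For the information score, fix everything but $n$. The term of (3) with index $m$ is paid exactly when there are at least $m$ peers, which has probability $\pi_m$. The same holds for the term with index $J$. Averaging over $n$ therefore cancels the weights and leaves

$$\ln\frac{y_J(x_1)}{y_1(b)}-\sum_{m<J}\frac1m .$$

The same calculation with absolute values shows that $I(b)$ is integrable, by Definition 2 and Lemma 1.

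Both $J$ and $x_1$ are determined by the signals, so Lemma 2 applies with $j=J$ and $k=1$. Together with Lemma 1, it gives

$$E[I(b)\mid\theta]=\ln\theta_b-\ell(b)+\sum_c\theta_c\,\ell(c).\tag{6}$$

The last sum does not depend on $b$. The agent's loss is thus $E_{\mu_a}[\ln(\theta_a/\theta_b)]-\ell(a)+\ell(b)$, which equals (5) by (1) and (2). In a centered system it is positive by (1). □

By (5), centering need not be exact. An agent is honest as long as the disagreement that she perceives is smaller than the information in her signal. Apart from ties, no mechanism can repair one of the remaining failures without creating another.

**Proposition 4.** *Suppose that an agent with beliefs $(\mu,\Gamma)$ and signal $a$ has the unique best information report $b\ne a$ against truthful peers in WBTS. Then there is an admissible $\mu'$ such that an agent with beliefs $(\mu',\Gamma)$ and signal $b$ strictly prefers the truth in WBTS. In no mechanism do both agents strictly prefer their true signals.*

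*Proof.* Let $\mu'(\theta)$ be proportional to $\mu(\theta)\theta_a/\theta_b$. It has the same support as $\mu$, so it is admissible, and $\mu'_b=\mu_a$. The two agents hold the same beliefs about their peers' signals and belief types. They therefore have the same best responses in every mechanism. □

The same pair of agents shows that no mechanism elicits signals when private priors are unrestricted.

## Bounded Populations

For two signals and common base rates, the failure of RBTS in Example 1 is easily repaired. It arises because the shadowing step $\delta$ varies with the peer's prediction. With a constant step, the advantage of reporting $h$ is proportional to an observed signal minus a prediction, and one peer can supply both.

**Proposition 5.** *Let $K=2$ and $n\ge2$. The payment*

$$\mathbf 1[x=h]\big(\mathbf 1[x_1=h]-y_1(h)\big)+R_q(y,x_1)$$

*is strictly incentive compatible on every belief system with common base rates.*

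*Proof.* Let $p$ be the base rate of $h$. For a peer with prior $\lambda$, put $v_\lambda=E_\lambda[\theta_h\theta_l]>0$. Then $q_\lambda(l\mid h)=v_\lambda/p$ and $q_\lambda(h\mid l)=v_\lambda/(1-p)$. Given $\theta$ and $\lambda$, the advantage of reporting $h$ is

$$\theta_h\frac{v_\lambda}p-\theta_l\frac{v_\lambda}{1-p}=\frac{v_\lambda(\theta_h-p)}{p(1-p)}.$$

Since $\lambda$ is independent of $\theta$, the expected advantage after signal $a$ has the sign of $q_\mu(h\mid a)-p$. This is $\mathrm{Var}_\mu(\theta_h)/p>0$ for $a=h$, and $-\mathrm{Var}_\mu(\theta_h)/(1-p)<0$ for $a=l$. The prediction score is strictly proper. □

We now show that nothing of this kind exists for three signals.

### Twin Priors

**Definition 4.** *An admissible prior $\mu$ is $(\gamma,\varepsilon)$-*regular *if $\theta_a\ge\gamma$ for all of its states and all signals $a$, and $\mathrm{KL}_\mu(a,b)\ge\varepsilon$ for all $a\ne b$. A belief system is $(\gamma,\varepsilon)$-regular if all of its priors are.*

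We construct two agents with equal base rates and different signals who cannot be told apart by their beliefs about $M$ peers.

**Lemma 6 (Twins).** *Let $K\ge3$, $0<\gamma\le1/(6K)$ and $0<\varepsilon\le e^{-19}$. Let $M$ be an integer with*

$$1\le M\le\frac{\ln(1/\varepsilon)}{76\sqrt\gamma}.$$

*There are $(\gamma,\varepsilon)$-regular priors $\mu,\mu'$ with equal base rates such that the posteriors $\mu_1$ and $\mu'_2$ induce the same distribution on the signals of $M$ peers.*

*Proof.* Put $R=\ln(1/\varepsilon)/19\ge1$ and $A=R^2$, so that $M^2/A\le1/(16\gamma)$.

*Step 1: Weights that annihilate polynomials.* Let $Z=\{0,\frac12\}\cup\{1^2,2^2,\dots,M^2\}$. Define $w_0=1$ and

$$w_z=-\prod_{z'\in Z\setminus\{0,z\}}\frac{z'}{z'-z}\qquad(z\ne0).$$

Lagrange interpolation on the $M+1$ nonzero nodes, evaluated at $0$, gives

$$\sum_{z\in Z}w_zP(z)=0\quad\text{for every polynomial $P$ of degree at most $M$.}\tag{7}$$

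Multiplying out the product,

$$|w_{j^2}|=\frac{(M!)^2}{(M-j)!\,(M+j)!}\cdot\frac1{j^2-\frac12}\le\frac1{j^2-\frac12},\qquad w_1=\frac{2M}{M+1}\ge1.$$

Hence $\sum_{j=1}^M|w_{j^2}|\le2+\sum_{j\ge2}1/(j^2-1)=11/4$. Taking $P=1$ in (7) gives $|w_{1/2}|\le15/4$. So $W=\sum_z|w_z|\le8$.

The polynomial that interpolates $1/(s+A)$ on the nonzero nodes is

$$\frac1{s+A}\Big(1-\prod_{z\ne0}\frac{z-s}{z+A}\Big).$$

Applying (7) to it yields

$$\sum_z\frac{w_z}{z+A}=\frac\kappa A,\qquad\text{where}\quad\kappa=\prod_{z\ne0}\frac z{z+A}=\frac1{1+2A}\prod_{j=1}^M\Big(1+\frac{R^2}{j^2}\Big)^{-1}.\tag{8}$$

We have $\prod_{j\ge1}(1+R^2/j^2)=\sinh(\pi R)/(\pi R)\le e^{\pi R}$ and $1+2R^2\le e^{2R}$. Therefore

$$e^{-(\pi+2)R}\le\kappa<\frac1{1+2A}\le\frac13.\tag{9}$$

*Step 2: A balancing shift.* Let $\sigma_z$ be the sign of $w_z$. For $0\le d\le A/2$, define $g(d)=\sum_zw_z/(z+A+\sigma_zd)$. Then $g(0)=\kappa/A>0$, and

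$$g(0)-g(d)=d\sum_z\frac{|w_z|}{(z+A)(z+A+\sigma_zd)}.\tag{10}$$

At $d=A/2$ the node $z=0$ alone contributes $1/(3A)>\kappa/A$, so $g(A/2)<0$. Fix a root $d\in(0,A/2)$ of $g$. The right side of (10) is at most $16d/A^2$, and so

$$d\ge\kappa A/16.\tag{11}$$

*Step 3: The priors.* States are indexed by $z\in Z$ and $t\in\{3,\dots,K\}$. Set

$$\theta_1=\frac{2\gamma}A(z+A+\sigma_zd),\qquad\theta_2=\frac{2\gamma}A(z+A-\sigma_zd).$$

The remaining mass is $r(z)=1-4\gamma(z+A)/A$, and we divide it as

$$\theta_c=r(z)\Big(\frac1{2(K-2)}+\frac{\mathbf 1[c=t]}2\Big)\qquad(c\ge3).$$

Since $d<A/2$, we have $\theta_1,\theta_2\ge\gamma$. Also $r(z)\ge1-\frac14-4\gamma\ge\frac12$, so $\theta_c\ge1/(4K)\ge\gamma$ for $c\ge3$.

Under $\mu$, let $t$ be uniform and independent of $z$, and let $z$ have probability proportional to $|w_z|/\theta_1$. Let $\mu'$ be obtained from $\mu$ by exchanging the first two coordinates of every state.

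The difference $p_\mu(1)-p_\mu(2)$ is proportional to $\sum_z|w_z|(\theta_1-\theta_2)/\theta_1=2d\,g(d)=0$. Hence $\mu$ and $\mu'$ have equal base rates. The marginals on $z$ of the first two posteriors are

$$\mu_1(z)=\frac{|w_z|}W,\qquad\mu_2(z)=\frac{|w_z|}W\cdot\frac{\theta_2}{\theta_1}.\tag{12}$$

Under both, $t$ remains uniform and independent of $z$.

*Step 4: Equal beliefs about $M$ peers.* Take a sequence of $M$ signals with $i$ ones and $j$ twos. Its probabilities under $\mu_1$ and $\mu'_2$ differ by a constant multiple of

$$\sum_z|w_z|\,r(z)^{M-i-j}\big(\theta_1^i\theta_2^j-\theta_2^i\theta_1^j\big).$$

Changing the sign $\sigma_z$ exchanges $\theta_1$ and $\theta_2$, which negates the bracket. So the summand is $|w_z|\sigma_zP(z)=w_zP(z)$ for a single polynomial $P$ of degree at most $M$. The sum vanishes by (7).

*Step 5: Regularity.* We claim that any two posteriors of $\mu$ are at least $\kappa/96$ apart in total variation. There are three cases.

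- *Signals 1 and 2.* By (11) and (12),
$$\mu_1(0)-\mu_2(0)=\frac1W\cdot\frac{2d}{A+d}\ge\frac d{6A}\ge\frac\kappa{96}.$$
- *Distinct signals $c,c'\ge3$.* Their posterior probabilities of the event $t=c$ differ by $1/2$.
- *Signals $a\in\{1,2\}$ and $c\ge3$.* The nodes $z=0$ and $z=1$ both have $w_z\ge1$ and $\theta_2/\theta_1\ge1/3$. So $\mu_a$ gives each of them mass at least $1/24$. The ratio $\mu_c(z)/\mu_a(z)$ is proportional to $r(z)/\theta_a$. It is therefore larger at $z=0$ than at $z=1$ by a factor of at least $1+1/(A+d)\ge1+1/(2A)$. Suppose the distance were below $\kappa/96<1/(192A)$. Then the ratio would be within $1/(8A)$ of $1$ at both nodes. The factor would be at most $1+2/(8A-1)<1+1/(2A)$, a contradiction.

Pinsker's inequality says that relative entropy is at least twice the squared total variation distance. With (9) and $R\ge1$, it gives

$$\mathrm{KL}_\mu(a,b)\ge\frac{\kappa^2}{4608}\ge\frac{e^{-2(\pi+2)R}}{4608}\ge e^{-19R}=\varepsilon$$

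for all $a\ne b$. So $\mu$ is admissible and regular, and by symmetry so is $\mu'$. □

The *twin system* has two belief types, with priors $\mu$ and $\mu'$. Both believe that each peer is of either type with probability $1/2$, independently. This system has common base rates. Its *twins* are the agent with prior $\mu$ and signal $1$ and the agent with prior $\mu'$ and signal $2$.

**Theorem 7.** *Let $K\ge3$ and fix a distribution of the group size. The following are equivalent.*

1. *The population is unbounded.*
2. *A single mechanism elicits signals on every centered belief system.*
3. *For every belief system with common base rates, some mechanism, which may depend on the system, elicits signals.*

*Proof.* Statement 1 implies 2 by Theorem 3, and 2 implies 3 directly.

Suppose that an agent never has more than $M$ peers. Apply Lemma 6 with $\varepsilon=e^{-19}$ and $\gamma$ small enough, and take any mechanism and any equilibrium on the twin system. The twins have the same joint belief about the belief types and signals of their peers. They therefore expect the same payment from every message, and have the same best responses. A best response cannot report both signal $1$ and signal $2$, so statement 3 fails. □

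A message in this proof may also be a plan for a protocol with several rounds. Interaction that begins after the signals are observed therefore does not help.

### The Optimal Fixed Size

For regular priors, the infinite series of WBTS can be replaced by polynomials.

**Lemma 8.** *Let $0<\gamma<1$, let $D\ge1/\sqrt\gamma$ be an integer, and put $\eta=2e^{-2D\sqrt\gamma}$. There are polynomials $L$ and $Q$ of degree at most $D$ such that $|L(s)-\ln s|\le\eta$ and $|sQ(s)-1|\le\eta$ for all $s\in[\gamma,1]$.*

*Proof.* Put

$$\rho=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\le e^{-2\sqrt\gamma},\qquad\xi(s)=\frac{1+\gamma-2s}{1-\gamma}.$$

Then $\xi$ maps $[\gamma,1]$ onto $[-1,1]$. Moreover $\xi(0)=(\rho+1/\rho)/2$ and $1-2\rho\,\xi(s)+\rho^2=4\rho s/(1-\gamma)$.

For $\xi\in[-1,1]$, the Chebyshev polynomials satisfy $|T_m(\xi)|\le1$ and

$$\ln(1-2\rho\xi+\rho^2)=-2\sum_{m\ge1}\rho^mT_m(\xi)/m.$$

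Let $L$ be $\ln\frac{1-\gamma}{4\rho}$ plus the first $D$ terms of this series. Since $1-\rho\ge\sqrt\gamma$, the error is at most

$$\frac{2\rho^{D+1}}{(D+1)(1-\rho)}\le2\rho^D\le\eta.$$

Define $Q$ by $1-sQ(s)=T_D(\xi(s))/T_D(\xi(0))$. The second bound follows from $T_D(\xi(0))=(\rho^D+\rho^{-D})/2\ge\rho^{-D}/2$. □

Let $M^*$ be the least fixed number of peers for which one mechanism elicits signals on every centered $(\gamma,\varepsilon)$-regular belief system.

**Theorem 9.** *For $K\ge3$, $0<\gamma\le1/(6K)$ and $0<\varepsilon\le e^{-19}$,*

$$\frac{\ln(1/\varepsilon)}{76\sqrt\gamma}<M^*\le\Big\lceil\frac{\ln(4/\varepsilon)}{\sqrt\gamma}\Big\rceil.$$

*With only the reports of BTS, strict incentive compatibility on these systems is achieved with*

$$\Big\lceil\frac1{\sqrt\gamma}\ln\frac{4\ln(e/\gamma)}\varepsilon\Big\rceil+2$$

*peers. Both upper bounds hold for all $K\ge2$, $0<\gamma<1$ and $0<\varepsilon\le1$.*

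*Proof.* The lower bound follows from Lemma 6 as in Theorem 7, since the twin system is centered and regular.

For the upper bounds, take a block of $D$ peers. In $L$ and $Q$, replace each power $s^m$ by the indicator that the first $m$ peers of the block all report $b$. Call the results $\hat L(b)$ and $\hat Q(b)$. With truthful peers, their expectations given $\theta$ are $L(\theta_b)$ and $Q(\theta_b)$.

*The reports of BTS.* Let $X=4\ln(e/\gamma)/\varepsilon\ge4$ and $D=\lceil\ln X/\sqrt\gamma\rceil$. Lemma 8 applies, with $\eta\le2/X^2$. Use peers $3,\dots,D+2$ as the block. Keep the prediction score of WBTS, and pay for information report $b$ the amount

$$\hat L(b)+\mathbf 1[x_2=b]\;\hat Q(b)\,\ln\frac{y_2(x_1)}{y_1(b)}.$$

Given $\theta$, the signals in the block are independent of the reports of peers 1 and 2. By Lemma 2, the expected information score is

$$L(\theta_b)+\theta_bQ(\theta_b)\Big(\sum_c\theta_c\ell(c)-\ell(b)\Big).$$

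Every $\ell(c)$ lies in $[\ln\gamma,0]$, so this differs from (6) by at most $\eta\ln(e/\gamma)$. A lie therefore costs at least $\varepsilon-2\eta\ln(e/\gamma)\ge\varepsilon-\varepsilon/X>0$.

*General reports.* Let $X=4/\varepsilon$ and $D=\lceil\ln X/\sqrt\gamma\rceil$, and use all $D$ peers as the block. Ask each agent for her signal $x$ and a vector $v\in\mathbb R^K$, whose truthful value is $v(a)=\ln p_\mu(a)-\frac1K\sum_c\ln p_\mu(c)$. With $v_1$ the vector of her first peer, pay

$$\hat L(x)-v_1(x)+2\,v\cdot v_1-\|v\|^2.$$

The unique best $v$ is $E_\Gamma[v_1]$, which is the truthful value by centering. By (1), a lie about the signal costs at least $\varepsilon-2\eta\ge\varepsilon-\varepsilon/X>0$. □

The reports of BTS thus achieve the optimal order whenever also $\varepsilon\le1/\ln(1/\gamma)$. They have a further advantage. The vectors $v$ are checked only against each other, so any common value sustains itself. Predictions are determined as soon as the peers' information reports are honest.

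## Other Properties & Discussion

RBTS makes payments in $[0,2]$. WBTS can be made nonnegative, but for $K\ge3$ incentives as strong as (5) require unbounded payments.

**Proposition 10.** *Subtracting $\min_bI(b)$ from (4) makes WBTS ex post individually rational. Theorem 3 continues to hold, and expected payments are finite when peers are truthful.*

*Proof.* The subtracted amount does not depend on the agent's own reports. It is integrable because each $I(b)$ is. Both scores are then nonnegative. □

**Proposition 11.** *Let $K\ge3$ and $\delta>0$, and fix any distribution of the group size. There is a belief system with common base rates, and with $\mathrm{KL}_\mu(a,b)\ge e^{-19}$ for all its priors and all $a\ne b$, that has the following property. In any mechanism with payments in $[0,1]$, and any equilibrium with truthful signals, some lie costs at most $\delta$.*

*Proof.* Choose $M$ with $\pi_{M+1}\le\delta$, and take the twin system for $M$ with $\varepsilon=e^{-19}$ and $\gamma$ small enough. The twins agree about groups with at most $M$ peers. Their expected payments from any one message therefore differ by at most $\delta$. The losses that they incur by copying each other's strategies add up to at most $2\delta$. □

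Bounded payments still allow strict incentives if agents give longer reports. RBTS moves a prediction forward to a shadow posterior. We can instead move a reported posterior back to a *shadow prior*, by the inversion of Bayes' rule that underlies the harmonic mean identity (Newton and Raftery 1994).

**Proposition 12.** *Let the population be unbounded. There is a mechanism with payments in $[0,2]$ that is strictly incentive compatible whenever every belief type satisfies $E_\Gamma[p_\lambda]=p_\mu$, and in particular under common base rates. It does not use the probabilities $\pi_m$.*

*Proof.* An agent reports a signal $x$ and a posterior $\nu$, with finitely many states whose coordinates are positive. Let $\hat p$ be the base rates of the prior proportional to $\nu(\theta)/\theta_x$, and let $\hat p_1$ be the same quantity for her first peer. Her information score is $1-\frac12\|\hat p-\hat p_1\|^2$. Her prediction score is $R_q$, applied to the distribution that $\nu$ induces on $n-1$ signals and to the outcome $(x_1,\dots,x_{n-1})$.

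Suppose her signal is $a$ and her peers are truthful, so that $\hat p_1=p_\lambda$. The expected information score is maximal exactly when $\hat p=E_\Gamma[p_\lambda]=p_\mu$. Since the population is unbounded, the expected prediction score is maximal exactly when $\nu$ and $\mu_a$ have the same moments of every order. As both have finite support, this means $\nu=\mu_a$.

The truthful report attains both maxima, so every best response must do so. But if $\nu=\mu_a$ and $x=b\ne a$, then admissibility and Jensen's inequality give

$$\frac{\hat p(a)}{\hat p(b)}=E_{\mu_a}\Big[\frac{\theta_a}{\theta_b}\Big]>\frac1{E_{\mu_a}[\theta_b/\theta_a]}=\frac{p_\mu(a)}{p_\mu(b)}.$$

Hence $\hat p\ne p_\mu$, and the truthful report is the only best response. □

Our results have three limitations. First, they concern the truthful equilibrium, and we do not rule out others or compare their payoffs. Second, agents hold no information about the state beyond their signals. Third, when a signal is rare, much of the incentive in WBTS comes from occasional large groups, so payments can vary widely. A center with a finite pool of agents must rely on a bound such as Theorem 9.

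## Conclusion

A truth serum can dispense with both the common prior and temporal separation when agents' beliefs are centered. The usual reports suffice for any finite number of signals, and groups can be small on average. With three or more signals, however, groups cannot always be small. Every mechanism needs an unbounded population to cover all centered beliefs. To cover the $(\gamma,\varepsilon)$-regular ones, for small $\gamma$ and $\varepsilon$, a fixed group of $\Theta(\log(1/\varepsilon)/\sqrt\gamma)$ agents is necessary and sufficient. It remains open whether truth-telling can also be made the best-paid equilibrium in this setting.

## References

Aznag, A.; Bowers, R.; Cummings, R.; Hartline, J.; vonAllmen, M.; and Waggoner, B. 2026. Sample Complexity of Peer Prediction. arXiv:2608.16838.

Baillon, A. 2017. Bayesian Markets to Elicit Private Information. *Proceedings of the National Academy of Sciences* 114(30):7958–7962.

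Cvitanić, J.; Prelec, D.; Riley, B.; and Tereick, B. 2019. Honesty via Choice-Matching. *American Economic Review: Insights* 1(2):179–192.

DeGroot, M. H. 1959. Unbiased Sequential Estimation for Binomial Populations. *Annals of Mathematical Statistics* 30(1):80–101.

Faltings, B.; Jurca, R.; and Radanovic, G. 2017. Peer Truth Serum: Incentives for Crowdsourcing Measurements and Opinions. arXiv:1704.05269.

Kong, Y., and Schoenebeck, G. 2016. Equilibrium Selection in Information Elicitation without Verification via Information Monotonicity. arXiv:1603.07751.

Lambert, N., and Shoham, Y. 2008. Truthful Surveys. In *Proceedings of WINE'08*, 154–165.

Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting Informative Feedback: The Peer-Prediction Method. *Management Science* 51(9):1359–1373.

Newton, M. A., and Raftery, A. E. 1994. Approximate Bayesian Inference with the Weighted Likelihood Bootstrap. *Journal of the Royal Statistical Society, Series B* 56(1):3–48.

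Prelec, D. 2004. A Bayesian Truth Serum for Subjective Data. *Science* 306(5695):462–466.

Prelec, D.; Seung, H. S.; and McCoy, J. 2017. A Solution to the Single-Question Crowd Wisdom Problem. *Nature* 541:532–535.

Qiu, T. A.; Carroll, M.; and Allen, C. 2026. Truthfulness Despite Weak Supervision: Evaluating and Training LLMs Using Peer Prediction. arXiv:2601.20299.

Radanovic, G., and Faltings, B. 2013. A Robust Bayesian Truth Serum for Non-Binary Signals. In *Proceedings of AAAI'13*.

Radanovic, G., and Faltings, B. 2014. Incentives for Truthful Information Elicitation of Continuous Signals. In *Proceedings of AAAI'14*.

Radanovic, G., and Faltings, B. 2015. Incentive Schemes for Participatory Sensing. In *Proceedings of AAMAS'15*.

Rhee, C.-H., and Glynn, P. W. 2015. Unbiased Estimation with Square Root Convergence for SDE Models. *Operations Research* 63(5):1026–1043.

Schoenebeck, G., and Yu, F.-Y. 2022. Two Strongly Truthful Mechanisms for Three Heterogeneous Agents Answering One Question. *ACM Transactions on Economics and Computation* 10(4).

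van Opheusden, B.; Acerbi, L.; and Ma, W. J. 2020. Unbiased and Efficient Log-Likelihood Estimation with Inverse Binomial Sampling. *PLOS Computational Biology* 16(12):e1008483.

Witkowski, J., and Parkes, D. C. 2012a. A Robust Bayesian Truth Serum for Small Populations. In *Proceedings of AAAI'12*. Example 1 follows the technical report version.

Witkowski, J., and Parkes, D. C. 2012b. Peer Prediction without a Common Prior. In *Proceedings of EC'12*.

Wu, Y., and Yang, P. 2019. Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen. *Annals of Statistics* 47(2):857–883.

Zhang, P., and Chen, Y. 2014. Elicitability and Knowledge-Free Elicitation with Peer Prediction. In *Proceedings of AAMAS'14*.
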